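# POLYNOMIAL EQUATIONS WITH INWARD BOUNDARY CONDITIONS ON NONCOMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Many fixed point theorems can be read as solvability criteria for an equation

$$F(x)=0,\qquad x\in C, \tag{*}$$

where $C$ is convex and $F$ obeys a condition on the boundary of $C$. Tuy [18] treated such equations by combining a combinatorial algorithm with a reduction to finite dimensions. He used the inward condition of Halpern and Bergman [8] and a dual condition of his own, called inward\*. His Theorems 6 and 6\* need a locally convex topology in which the domain is compact and the mapping is continuous. In a Banach space the weak topology provides many compact sets, but weak continuity is a severe restriction. We ask how far these hypotheses can be relaxed when $F$ is a *polynomial*.

For larger classes of mappings the answer is classical. After Kakutani's example in the Hilbert ball [10], Klee [11] showed that every noncompact closed convex set in a Banach space has a continuous self-mapping without fixed points. Following Nowak [14] and Benyamini and Sternfeld [3], Lin and Sternfeld [12] obtained on every such set a Lipschitz self-mapping without approximate fixed points (see the survey [4]). These results do not pass to polynomials by approximation, since the Weierstrass theorem fails on the Hilbert ball [13]. At the other extreme, affine mappings characterize weak compactness if one allows all closed convex subsets of $C$ as domains [5]. Individual polynomial counterexamples are also known, such as the quadratic form of Kakutani's shift and Shkarin's counterexample to Rolle's theorem [17]. Both have approximate solutions.

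We prove the following for bounded closed convex sets $C$ in real Banach spaces.

- If $C$ is separable, all inward polynomial equations on $C$ are solvable if and only if $C$ is weakly compact and all scalar polynomials are weakly continuous on it (section 1). So Tuy's Theorem 6, applied in the weak topology, already covers every separable set on which the conclusion holds for all polynomials.
- In a superreflexive space, every noncompact $C$ has a polynomial self-mapping without approximate fixed points. This strengthens the Lin–Sternfeld theorem in these spaces. In $\ell_p$, $1<p<\infty$, the least degree for which this occurs on some $C$ is $\lceil p\rceil$ (section 2).
- On the unit ball of $\ell_2$, the least degree of an equation without approximate solutions is 2 under the inward condition and 4 under the inward\* condition. Both examples are explicit (section 2).

Section 3 gives consequences for variational and quasi-variational inequalities.

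Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, bounded, closed and convex. A *polynomial of degree at most $d$* is a sum of mappings $x\mapsto A_k(x,\dots,x)$, $0\le k\le d$, with $A_k$ bounded, symmetric and $k$-linear on $X$. It is *scalar* if its values are real. Polynomials are bounded and Lipschitz on bounded sets. As in [18], put

$$I_C(x)=\overline{\bigcup_{\lambda\ge0}\lambda(C-x)},\qquad N_C(x)=\{y\in X^*:\langle y,u-x\rangle\ge0\ \ \forall u\in C\}.$$

For single-valued mappings the two boundary conditions read as follows [18, Lemma 2]. A mapping $F:C\to X$ is *inward* if $F(x)\in I_C(x)$ for all $x\in C$. This holds for $F(x)=f(x)-x$ whenever $f(C)\subset C$. A mapping $F:C\to X^*$ is *inward\** if $F(x)\in N_C(x)$ on the algebraic boundary of $C$.

We shall use two known theorems.

**Theorem A** ([8]; [18, Corollary of Theorem 6]). A continuous inward mapping on a nonempty compact convex subset of a Hausdorff locally convex space has a zero.

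**Theorem B** ([12]). If a convex set $K$ in a normed space is not totally bounded, there is a Lipschitz mapping $g:K\to K$ with $\inf_{z\in K}\|g(z)-z\|>0$.

Since $I_C(x)$ is the closure of a convex set, it is the same for the norm topology and the weak topology.

## § 1. EQUATIONS WITHOUT EXACT SOLUTIONS

### 1. A solvability criterion.

**Theorem 1.** If $C$ is separable, the following are equivalent:

1) every polynomial $F:X\to X$ which is inward on $C$ has a zero in $C$;

2) every polynomial $f:X\to X$ with $f(C)\subset C$ has a fixed point in $C$;

3) $C$ is weakly compact, and the restriction to $C$ of every scalar polynomial on $X$ is weakly continuous.

We need two lemmas.

**Lemma 1.** Suppose that $C$ is separable and 3) fails. After a translation of $C$, we have $0\in C$, and there are a basic sequence $(x_n)_{n\ge0}$ in $C$ with $\inf\|x_n\|>0$ and a scalar polynomial $P$ with $P(0)=0$ such that

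$$t_n\ge0,\quad \sum t_n\le1,\quad \max t_n\ge\tfrac1{24}\quad\Longrightarrow\quad P\Big(\sum t_nx_n\Big)\ge2. \tag{1.1}$$

**Proof.** We use two standard selection principles [1, §1.5]. A bounded set which is bounded away from $0$ and is not relatively weakly compact contains a basic sequence. A weakly null sequence which is bounded away from $0$ has a basic subsequence.

I. *Case where $C$ is not weakly compact.* Translate so that $0\in C$. The weak\* closure of $C$ in $X^{**}$ contains a point $\xi\notin X$. Take $g\in X^*$ with $\langle\xi,g\rangle>1$. The set $\{x\in C:g(x)\ge1\}$ has $\xi$ in its weak\* closure, so it contains a basic sequence $(x_n)$. Then $P=48g$ satisfies (1.1).

II. *Case where $C$ is weakly compact.* By separability, the weak topology of $C$ is metrizable. After a translation, therefore, $0\in C$ and there is a weakly null sequence $(y_j)$ in $C$ along which some homogeneous scalar polynomial $P$ of positive degree $m$ does not tend to $0$. Take $m$ minimal for this sequence. After passing to a subsequence and multiplying $P$ by a constant, we have $P(y_j)\ge3\cdot24^m$ for all $j$. In particular $\inf\|y_j\|>0$, and we may assume that $(y_j)$ is basic.

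Let $A$ be the symmetric $m$-linear form of $P$. We select a subsequence $(x_n)$ of $(y_j)$, starting with any of its terms as $x_0$. Suppose that $x_0,\dots,x_{n-1}$ have been selected. For $y\in co\{0,x_0,\dots,x_{n-1}\}$ and $0\le t\le1$, the difference

$$P(y+ty_j)-P(y)-t^mP(y_j)$$

is a linear combination, with bounded coefficients, of the finitely many numbers

$$A(x_{i_1},\dots,x_{i_{m-k}},y_j,\dots,y_j),\qquad 1\le k<m,\quad i_1,\dots,i_{m-k}<n.$$

These tend to $0$ as $j\to\infty$, by the minimality of $m$. Hence we can take $x_n=y_j$ with $j$ so large that the difference is at least $-2^{-n}$ for all such $y,t$. Summing and using the continuity of $P$, we obtain

$$P\Big(\sum t_nx_n\Big)\ge3\cdot24^m\sum t_n^m-1$$

whenever $t_n\ge0$ and $\sum t_n\le1$. This gives (1.1). □

**Lemma 2.** For $0\le\alpha<1$ let $s(\alpha)=\sum_{n\ge0}2^n\alpha^{2^n}$. Then

$$s(\alpha)\le\frac{2\alpha}{1-\alpha},\qquad \max_n 2^n\alpha^{2^n}\ge\frac{s(\alpha)}{12}.$$

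**Proof.** The first inequality follows by summing the inequalities

$$2^n\alpha^{2^n}\le2\sum_{2^{n-1}<k\le2^n}\alpha^k.$$

For the second, let $\alpha>0$ and choose $n$ with $2^n\le(1-\alpha)^{-1}<2^{n+1}$. Since $\ln\alpha\ge-(1-\alpha)/\alpha$, we have $\alpha^{2^n-1}\ge\alpha^{\alpha/(1-\alpha)}\ge1/e$. Therefore

$$2^n\alpha^{2^n}\ge\frac{\alpha}{2e(1-\alpha)}\ge\frac{s(\alpha)}{4e}\ge\frac{s(\alpha)}{12}.\qquad\square$$

### 2. Construction of an unsolvable equation.

**Proof of Theorem 1.** Under 3), every polynomial $F:X\to X$ is continuous on $C$ for the weak topologies, because $g\circ F$ is a scalar polynomial for each $g\in X^*$. So 1) follows from Theorem A. Clearly 1) implies 2).

Assume that 3) fails, and take $(x_n)$ and $P$ from Lemma 1. We shall arrange that a fixed point must be a convex combination of two sequences $(v_n)$ and $(w_n)$. The sign of $1-P$ will decide which sequence receives most of the weight, and either outcome will force the opposite sign.

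Let $M=\sup_C\|x\|$. Choose $0<\delta\le\frac14$ so that

$$\|x\|\le3\delta M\quad\Longrightarrow\quad P(x)<1. \tag{1.2}$$

The points $v_n=x_{2n}$ and $w_n=\delta x_{2n+1}$ lie in $C$. The sequence $v_0,w_0,v_1,w_1,\dots$ is a basis of its closed linear hull $Y$ and is bounded away from $0$. Its coordinate functionals therefore extend to uniformly bounded functionals $a_n,b_n\in X^*$, corresponding to $v_n,w_n$ respectively.

Let $(z_k)$ be dense in $C$. Choose $g_k\in X^*$ vanishing on $Y$, with $\|g_k\|\le1$ and $g_k(z_k)=\operatorname{dist}(z_k,Y)$. The polynomial $\rho=\sum2^{-k}g_k^2$ is nonnegative, and it vanishes at a point $x\in C$ exactly when $x\in Y$.

Put $u=(1-P)/L$, where $L>0$ is so large that $|u|\le1$ on $C$. Define

$$\varphi_0=\delta^2u^2(1+u),\qquad \varphi_{n+1}=2^{1-n}a_n^2,$$

$$\psi_0=\delta^2u^2(1-u),\qquad \psi_{n+1}=2^{1-n}b_n^2\qquad(n\ge0),$$

$$\Lambda=\rho+\sum_{n\ge0}(\varphi_n+\psi_n),\qquad F(x)=\sum_{n\ge0}\big(\varphi_n(x)v_n+\psi_n(x)w_n\big)-\Lambda(x)x. \tag{1.3}$$

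The terms with $n\ge1$ are quadratic and have summable norms, so $\Lambda$ and $F$ are polynomials.

Take $\varepsilon>0$ with $\varepsilon\Lambda\le1$ on $C$, and let $f(x)=x+\varepsilon F(x)$. For $x\in C$, the point $f(x)$ is a countable convex combination of $x,0,v_n,w_n$, with weights $1-\varepsilon\Lambda,\ \varepsilon\rho,\ \varepsilon\varphi_n,\ \varepsilon\psi_n$. Hence $f(C)\subset C$.

Suppose that $F(x)=0$ for some $x\in C$. From now on all functions are evaluated at $x$.

If $\Lambda=0$, then $\rho=0$ and all $a_n,b_n$ vanish. Thus $x=0$ and $u=1/L$. But then $\Lambda\ge\varphi_0+\psi_0=2\delta^2u^2>0$, a contradiction.

So $\Lambda>0$. By (1.3) we have $x\in Y$, whence $\rho=0$ and

$$a_n=\varphi_n/\Lambda\ge0,\qquad b_n=\psi_n/\Lambda\ge0,\qquad\sum(a_n+b_n)=1. \tag{1.4}$$

Set $\alpha=\varphi_0/\Lambda^2$ and $\beta=\psi_0/\Lambda^2$. Induction on $n$ gives

$$a_n=\Lambda2^n\alpha^{2^n},\qquad b_n=\Lambda2^n\beta^{2^n}.$$

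The last relation of (1.4) now shows that $\alpha<1$, $\beta<1$ and $u\ne0$.

If $u>0$, then $\beta=\alpha(1-u)/(1+u)\le1-u$ and $\Lambda\beta\le\Lambda\sqrt\beta\le\delta u$. By Lemma 2,

$$\sum b_n\le\frac{2\Lambda\beta}{1-\beta}\le2\delta\le\frac12.$$

Thus $\sum a_n\ge\frac12$, and Lemma 2 gives $\max a_n\ge\frac1{24}$. By (1.1), $P(x)\ge2$, which means $u<0$.

If $u<0$, the same computation with $\alpha$ and $\beta$ interchanged gives $\sum a_n\le2\delta$. Then $\|x\|\le2\delta M+\delta M$. By (1.2), $P(x)<1$, which means $u>0$.

Both cases are contradictory. So $f$ has no fixed point in $C$, and 2) fails. □

**Corollary.** The unit ball of a separable space $X$ has properties 1) and 2) if and only if $X$ is reflexive and all scalar polynomials on $X$ are weakly sequentially continuous.

**Proof.** The ball is weakly compact exactly when $X$ is reflexive, and it is then weakly metrizable. Apply Theorem 1, and use dilations to pass from the ball to arbitrary bounded sequences. □

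**Remark.** Tsirelson's original space satisfies the condition of the Corollary [2]. Hence the theorems of Klee and of Lin and Sternfeld have no polynomial version valid in all reflexive spaces. In a space with the Dunford–Pettis property, such as $c_0$ or $L_1[0,1]$, all scalar polynomials are weakly sequentially continuous [16]. There, a separable $C$ has properties 1) and 2) exactly when it is weakly compact.

## § 2. EQUATIONS WITHOUT APPROXIMATE SOLUTIONS

We now look for polynomials with $\inf_C\|F(x)\|>0$. For such an equation no method can make the residual small, whether or not its iterates converge.

### 1. An approximation lemma.

We shall approximate a mapping given by Theorem B in a weaker seminorm, using Bernstein's probabilistic proof of the Weierstrass theorem. For a countable set $I$, let $\Delta(I)$ be the set of probability vectors in $\ell_1(I)$. For $w\in\ell_1(I)$ and $\sigma\in I^m$, write $w_\sigma=w_{\sigma_1}\cdots w_{\sigma_m}$.

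**Lemma 3.** Let $T:X\to c_0$ be a bounded linear operator such that $T(C)$ is not totally bounded. Let $w:C\to\Delta(I)$ satisfy

$$(\forall\varepsilon>0)(\exists\eta>0)(\forall x,y\in C)\quad\|w(x)-w(y)\|_\infty\le\eta\ \Rightarrow\ \|Tx-Ty\|_\infty\le\varepsilon. \tag{2.1}$$

Then there is $\kappa>0$ such that, for every sufficiently large $m$, one can choose points $c_\sigma\in C$, $\sigma\in I^m$, for which

$$f(x)=\sum_{\sigma\in I^m}w_\sigma(x)c_\sigma \tag{2.2}$$

satisfies $f(x)\in C$ and $\|f(x)-x\|\ge\kappa$ for all $x\in C$.

**Proof.** By Theorem B there are $\theta>0$ and a Lipschitz self-mapping $g$ of $K=T(C)$ with $\|g(z)-z\|_\infty\ge3\theta$ on $K$. By (2.1), there is $\eta>0$ such that

$$\|w(x)-w(y)\|_\infty\le2\eta\quad\Longrightarrow\quad\|g(Tx)-g(Ty)\|_\infty\le\theta.$$

For $\sigma\in I^m$ let $\nu_\sigma\in\Delta(I)$ be the vector of relative frequencies of the entries of $\sigma$. Choose $y_\sigma\in C$ with $\|w(y_\sigma)-\nu_\sigma\|_\infty\le\eta$ if such a point exists, and arbitrarily otherwise. Choose $c_\sigma\in C$ with $Tc_\sigma=g(Ty_\sigma)$.

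Fix $x\in C$, and draw $\sigma_1,\dots,\sigma_m$ independently with law $w(x)$. Then $f(x)=\mathbb E\,c_\sigma\in C$, and

$$\mathbb E\|\nu_\sigma-w(x)\|_2^2=\frac1m\sum_iw_i(x)(1-w_i(x))\le\frac1m.$$

Outside an event of probability at most $1/(m\eta^2)$, we therefore have $\|\nu_\sigma-w(x)\|_\infty\le\eta$. In that case $\|w(y_\sigma)-w(x)\|_\infty\le2\eta$, and so $\|Tc_\sigma-g(Tx)\|_\infty\le\theta$. It follows that

$$\|Tf(x)-g(Tx)\|_\infty\le\theta+\frac{\operatorname{diam}K}{m\eta^2}\le2\theta$$

for all large $m$, uniformly in $x$. Thus $\|Tf(x)-Tx\|_\infty\ge\theta$, and we may take $\kappa=\theta/\|T\|$. □

### 2. Equations in a superreflexive space.

**Theorem 2.** If $X$ is superreflexive and $C$ is not compact, there is a polynomial $f:X\to X$ with $f(C)\subset C$ and $\inf_C\|f(x)-x\|>0$.

**Proof.** By reflexivity there are $x_n,\bar x\in C$ and $\varepsilon>0$ such that $y_n=x_n-\bar x$ tends weakly to $0$ and $\|y_n\|\ge\varepsilon$. Take unit functionals $h_n$ with $h_n(y_n)\ge\varepsilon$. After passing to a subsequence, $h_n$ converges weakly to some $h$, and $g_n=h_n-h$ satisfies $g_n(y_n)\ge\varepsilon/2$. The sequence $(g_n)$ is weakly null and bounded away from $0$, so we may also assume that it is basic.

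James [9] proved that a bounded basic sequence $(g_n)$ in a superreflexive space satisfies

$$\Big\|\sum\lambda_ng_n\Big\|\le M\|(\lambda_n)\|_q$$

for some $q>1$ and $M<\infty$. This applies in $X^*$. By duality, $Tx=(g_n(x))_n$ defines a bounded operator from $X$ to $\ell_r$ for some even integer $r$.

Regard $T$ also as an operator into $c_0$. The sequence $(Ty_n)$ is weakly null and $\|Ty_n\|_\infty\ge\varepsilon/2$, so $T(C)$ is not totally bounded in $c_0$. After multiplying all $g_n$ by one positive constant, we have $\sum g_n^r\le1$ on $C$.

Let $w$ have the coordinates

$$w_0=1-\sum_ng_n^r,\qquad w_{n,+}=\tfrac12g_n^r(1+g_n),\qquad w_{n,-}=\tfrac12g_n^r(1-g_n),$$

and let $I$ be their index set. By Hölder's inequality, $w$ is a polynomial from $X$ to $\ell_1(I)$. It maps $C$ into $\Delta(I)$. Moreover $w_{n,+}-w_{n,-}=g_n^{r+1}$, and $t\mapsto t^{r+1}$ has a uniformly continuous inverse on $[-1,1]$. So (2.1) holds, and Lemma 3 applies.

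The mapping (2.2) is obtained by substituting $w(x)$ in every argument of a bounded $m$-linear mapping on $\ell_1(I)$. It is therefore a polynomial. □

By the Remark in section 1, "superreflexive" cannot be replaced by "reflexive".

### 3. Equations in $\ell_p$.

Here we can find exactly the degree at which the conclusion of Theorem A is lost.

**Theorem 3.** Let $1<p<\infty$ and let $d\ge1$ be an integer.

a) If $d<p$, then for every $C\subset\ell_p$, every polynomial of degree at most $d$ which is inward on $C$ has a zero in $C$.

b) If $d\ge p$, there are a nonempty bounded closed convex set $C\subset\ell_p$ and a polynomial $\Phi$ of degree at most $d$ with $\Phi(C)\subset C$ and $\inf_C\|\Phi(y)-y\|>0$.

**Proof.** a) Scalar polynomials of degree less than $p$ on $\ell_p$ are weakly sequentially continuous [15]. Since $C$ is weakly compact and weakly metrizable, Theorem A applies.

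b) Note that $d\ge2$. Let

$$D=\{x=(x_i)_{i\ge1}\in\ell_p:x\ge0,\ \|x\|_p\le1\},\qquad I=\{0,1,2,\dots\}.$$

Apply Lemma 3 to $D$, the inclusion $T:\ell_p\to c_0$, and

$$w(x)=\Big(1-\sum x_i^d,\ x_1^d,\ x_2^d,\dots\Big).$$

We obtain $\kappa>0$, an integer $m=2^k$ and points $c_\sigma\in D$ such that the mapping $f$ in (2.2) satisfies $\|f(x)-x\|_p\ge\kappa$ on $D$. We first approximate $f$ by a composition of polynomials of degree at most $d$.

For a countably infinite set $J$ and $R\ge1$, the set

$$K(J,R)=\{z\in\ell_p(J):z\ge0,\ \|z\|_d\le1,\ \|z\|_p\le R\}$$

is bounded, closed and convex. Since $d\ge p$, the following are polynomials of degree at most $d$ on the corresponding spaces $\ell_p(J)$:

$$N(z)=z+\frac1d\Big(1-\sum z_i^d\Big)e_0,\qquad S(z)=(z_iz_j)_{(i,j)\in J^2},\qquad G(z)=\sum_{\sigma\in I^m}z_\sigma^dc_\sigma.$$

Here $e_0$ is the unit vector of index $0$, and in the last formula $z_\sigma$ is a coordinate of $z\in\ell_p(I^m)$. Clearly $S$ maps $K(J,R)$ into $K(J^2,R^2)$. Since $0\in D$, the mapping $G$ sends $K(I^m,R)$ into $D$.

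Also, $N$ maps $K(I,R)$ into $K(I,R+1)$. Indeed, the number $s=1-\sum z_i^d$ satisfies $0\le s\le1-z_0^d\le d(1-z_0)$. So $z_0+s/d\le1$, and the mean value theorem gives $(z_0+s/d)^d\le z_0^d+s$.

For $x\in D$ put $z^{(0)}=(0,x)$, $z^{(j+1)}=N(z^{(j)})$ and $s_j=1-\|z^{(j)}\|_d^d$. The numbers $s_j$ are nonnegative and nonincreasing, and $\sum_{j<n}s_j/d=z_0^{(n)}\le1$. Hence $s_n\le d/n$.

The vector $w'$ of $d$-th powers of the coordinates of $z^{(n)}$ equals $w(x)-s_ne_0$. Thus $0\le w'_\sigma\le w_\sigma(x)$, and

$$\tilde f(x)=G\big(S^k(N^n(0,x))\big)=\sum_\sigma w'_\sigma c_\sigma$$

satisfies

$$\|\tilde f(x)-f(x)\|_p\le1-(1-s_n)^m\le md/n.$$

Fix $n\ge2md/\kappa$. Then $\|\tilde f(x)-x\|_p\ge\kappa/2$ on $D$.

We have written $\tilde f=f_l\circ\dots\circ f_1$. Here each $f_j:C_{j-1}\to C_j$ is a polynomial of degree at most $d$, each $C_j$ is a bounded closed convex set in a copy of $\ell_p$, and $C_0=C_l=D$. Let $C=C_0\times\dots\times C_{l-1}$, in the $\ell_p$-sum of these copies, which is isometric to $\ell_p$. Define

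$$\Phi(y_0,\dots,y_{l-1})=\big(f_l(y_{l-1}),f_1(y_0),\dots,f_{l-1}(y_{l-2})\big).$$

This polynomial has degree at most $d$ and maps $C$ into $C$. If $L$ is a common Lipschitz constant of the $f_j$ on the sets $C_{j-1}$, then for all $y\in C$

$$\kappa/2\le\|\tilde f(y_0)-y_0\|_p\le(1+L+\dots+L^{l-1})\,\|\Phi(y)-y\|_p.\qquad\square$$

### 4. Equations in the Hilbert ball.

For $p=2$ the set in Theorem 3 b) can be taken to be the unit ball. We do not assert this for other $p$. The examples below are explicit and do not use Theorem B.

Let $H=\ell_2$, with orthonormal basis $e_0,e_1,\dots$ and closed unit ball $B$. Number the pairs $(i,j)$ of nonnegative integers by $\pi(i,j)=1,2,\dots$ in such a way that, for each $n$, the pairs with $i,j<n$ receive the numbers $1,\dots,n^2$. Put

$$Q(x)=\sum_{i,j\ge0}x_ix_j\,e_{\pi(i,j)}.$$

Then $Q$ is a quadratic polynomial, $Q(x)\perp e_0$ and $\|Q(x)\|=\|x\|^2$. It is the squaring map of an absolute-valued algebra of the kind constructed by Urbanik and Wright [19].

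The next lemma adapts the familiar argument that the extinction probability of a branching process is the smallest fixed point of its generating function.

**Lemma 4.** Let $x\in H$ and $a,b\in\mathbb R$. If

$$\|x-ae_0-bQ(x)\|\le\varepsilon\qquad\text{and}\qquad\sqrt{a^2+b^2r^4}+\varepsilon\le r,$$

then $\|x\|\le r$.

**Proof.** Let $\Pi_n$ be the orthogonal projection onto the span of $e_0,\dots,e_{n-1}$, with $\Pi_0=0$. By the choice of $\pi$,

$$\|\Pi_{n^2+1}x\|\le\sqrt{a^2+b^2\|\Pi_nx\|^4}+\varepsilon.$$

So $\|\Pi_nx\|\le r$ implies $\|\Pi_{n^2+1}x\|\le r$. Start from $n=0$ and pass to the limit. □

**Theorem 4.** The quadratic polynomial

$$f(x)=\Big(1-\frac{\|x\|^2}2\Big)e_0+\frac{\sqrt3}2\,Q(x)$$

maps $B$ into $B$, and $\|f(x)-x\|>1/200$ for all $x\in B$.

**Proof.** Let $x\in B$ and $s=\|x\|^2$. Then $\|f(x)\|^2=1-s+s^2\le1$. If $\|f(x)-x\|\le1/200$, then

$$(1-s)^2=\|f(x)\|^2-\|x\|^2\le1/100.$$

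Hence $s\ge0.9$, and $a=1-s/2$ lies in $[0.5,\,0.55]$. For $r=0.8$ we have $a^2+\frac34r^4\le0.6097<0.79^2$. Lemma 4 gives $\|x\|\le0.8$, contrary to $s\ge0.9$. □

By Theorem 3 a), the degree cannot be lowered.

We turn to the inward\* condition. With $H^*$ identified with $H$, it says that $F(x)$ is a nonpositive multiple of $x$ whenever $\|x\|=1$. The Corollary of Theorem 6\* in [18] gives a zero if $F$ is also weakly continuous on $B$. Without this hypothesis the situation is as follows.

**Theorem 5.** Consider polynomials $F:H\to H$ which are inward\* on $B$.

a) If $\deg F\le2$, then $F$ has a zero in $B$.

b) If $\deg F\le3$, then $\inf_B\|F\|=0$, but $F$ need not have a zero in $B$.

c) There is such a polynomial of degree 4 with $\|F(x)\|>1/20$ for all $x\in B$.

**Proof.** For a) and b), write $F(x)=b+Ax+F_2(x)+F_3(x)$, with $A$ linear and $F_k$ homogeneous of degree $k$. On the unit sphere both $F(x)$ and $F(-x)$ belong to $\mathbb Rx$. Taking even and odd parts and using homogeneity, we get

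$$\|x\|^2b+F_2(x)\in\mathbb Rx,\qquad\|x\|^2Ax+F_3(x)\in\mathbb Rx\qquad(x\in H). \tag{2.3}$$

The sum of these two vectors is $O(\|x\|^2)$ near $0$. It therefore equals $-\lambda(x)x$ for a continuous real function $\lambda$ with $\lambda(0)=0$. Thus

$$F(x)=(1-\|x\|^2)(b+Ax)-\lambda(x)x,$$

and $\lambda\ge0$ on the sphere.

a) If $b=0$, then $F(0)=0$. Let $b\neq0$. Since $F_3=0$, (2.3) gives $Ax\in\mathbb Rx$ for all $x$. So $F$ maps the segment $B\cap\mathbb Rb$ into $\mathbb Rb$, and $\langle F(x),x\rangle\le0$ at both endpoints. The intermediate value theorem gives a zero.

b) For real $\mu$ put $h(\mu,x)=\mu(1-\|x\|^2)-\lambda(x)$. Then $h(\mu,x)\le0$ on the sphere, and

$$F(x)=(1-\|x\|^2)\big(b-(\mu-A)x\big)+h(\mu,x)x. \tag{2.4}$$

Assume that $F$ has no zero in $B$. Let $(\mu_0,\infty)$, with $\mu_0\ge-\infty$, be the largest interval of this form on which $\mu-A$ is invertible. Set $x_\mu=(\mu-A)^{-1}b$.

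As $\mu\to+\infty$ we have $x_\mu\to0$ and $h(\mu,x_\mu)\to+\infty$. By (2.4), $h(\mu,x_\mu)$ cannot vanish while $x_\mu\in B$. Since $h\le0$ on the sphere, continuity gives

$$\|x_\mu\|<1,\qquad h(\mu,x_\mu)>0\qquad(\mu>\mu_0).$$

If $\mu_0=-\infty$, then $x_\mu\to0$ and $h(\mu,x_\mu)\to-\infty$ as $\mu\to-\infty$, which is impossible. So $\mu_0$ is finite, and $\|(\mu-A)^{-1}\|\to\infty$ as $\mu\downarrow\mu_0$.

Given $\varepsilon>0$, choose $\mu>\mu_0$ and a unit vector $v$ with $\|(\mu-A)v\|\le\varepsilon$. The ray $x_\mu+tv$, $t\ge0$, reaches the sphere at some $t\le2$. Hence it contains a point $y\in B$ with $h(\mu,y)=0$. By (2.4), $\|F(y)\|\le2\varepsilon$. This proves $\inf_B\|F\|=0$.

For a cubic example without zeros, in the spirit of [10] and [17], let $U$ be the shift $Ue_n=e_{n+1}$ and take

$$F(x)=(1-\|x\|^2)(e_0-e_1+2Ux)-x.$$

At a zero $x\in B$, with $t=2(1-\|x\|^2)\ge0$, we would have

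$$x_0=t/2,\qquad x_1=t(t-1)/2,\qquad x_{n+1}=tx_n\quad(n\ge1).$$

Square summability forces $t\le1$. Then $\|x\|^2=t^2/(2+2t)\le1/4$, so $t\ge3/2$, a contradiction.

c) Take

$$F(x)=2(1-\|x\|^2)\big(e_0+4Q(x)\big)-x, \tag{2.5}$$

which equals $-x$ on the sphere. Suppose that $x\in B$ and $\|F(x)\|\le1/20$. Put $s=\|x\|^2$, $a=2(1-s)$ and $y=ae_0+4aQ(x)$. Then $\|y-x\|\le1/20$ and $\|y\|=a\sqrt{1+16s^2}$.

If $s\le3/4$, then $a\ge1/2$, so $\|y\|\ge\max\{1/2,\sqrt2\,\|x\|\}$. This gives

$$\|y\|-\|x\|\ge\tfrac12(1-1/\sqrt2)>1/20,$$

which is impossible. If $s>3/4$, then

$$a\le\frac{\sqrt s+1/20}{4s}<0.31,\qquad\text{so}\qquad a\sqrt2+\frac1{20}<\frac12.$$

Lemma 4, with $b=4a$ and $r=1/2$, gives $s\le1/4$, again a contradiction. □

**Remark.** For the polynomial (2.5), the mapping $-F/\|F\|$ is a Lipschitz retraction of $B$ onto its sphere. Thus in $\ell_2$ the retraction whose existence was proved in [14] and [3] can be taken to be a normalized quartic. The constants in Theorems 4 and 5 have not been optimized.

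## § 3. APPLICATIONS TO INEQUALITIES

### 1. Variational inequalities.

Theorems 9 and 10 of [18] rest on monotonicity and on a jointly continuous pairing, respectively. For polynomial operators, the sets on which no such hypothesis is needed are those of Theorem 1.

**Theorem 6.** Let $C$ be separable. Condition 3) of Theorem 1 holds if and only if, for every polynomial $f:X\to X^*$, there is $\bar x\in C$ with

$$\langle f(\bar x),y-\bar x\rangle\ge0\qquad(\forall y\in C). \tag{3.1}$$

**Proof.** Under 3), the sets $\Gamma(y)=\{x\in C:\langle f(x),y-x\rangle\ge0\}$, $y\in C$, are weakly compact. If $x=\sum t_iy_i$ is a finite convex combination of points of $C$, then $\sum t_i\langle f(x),y_i-x\rangle=0$, so $x$ lies in some $\Gamma(y_i)$. By Fan's form of the Knaster–Kuratowski–Mazurkiewicz lemma [6], compact sets with this covering property have a common point. That point solves (3.1).

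If 3) fails, Theorem 1 gives a polynomial $F$ without zeros in $C$ such that $x+F(x)\in C$ for all $x\in C$. Choose $h_k\in X^*$, $\|h_k\|\le1$, separating the points of the closed linear hull of $C$. Put

$$f(x)=-\sum_k2^{-k}h_k(F(x))\,h_k.$$

This is a polynomial. For each $x\in C$, the point $y=x+F(x)$ satisfies

$$\langle f(x),y-x\rangle=-\sum_k2^{-k}h_k(F(x))^2<0.$$

So (3.1) has no solution. □

### 2. Quasi-variational inequalities.

Theorems 14 and 15 of [18] concern a monotone operator $f$ and a weakly continuous constraint mapping $E$. The first assumes that $E(C)$ is norm compact, and the second that $f(C)$ is relatively norm compact. It is known that a variational inequality with a weakly continuous operator on a Hilbert ball can have no exact solution [7]. Lemma 4 shows that, when both compactness assumptions are dropped, a quasi-variational inequality with a linear monotone operator can lack even approximate solutions.

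**Theorem 7.** In $X=H\oplus H$ let $C=B\times B$, and for $x=(y,z)\in C$ put

$$f(x)=(z,-y),\qquad E(x)=\{g(z)\}\times B,\qquad g(z)=\tfrac15\big(e_0+4Q(z)\big).$$

Then $f$ is a monotone linear isometry, and $E$ is continuous in the weak topology, with nonempty closed convex values in $C$. For $\varepsilon=1/2000$, no $x\in C$ satisfies both

$$\operatorname{dist}(x,E(x))\le\varepsilon\qquad\text{and}\qquad\langle f(x),x'-x\rangle\ge-\varepsilon\quad(\forall x'\in E(x)). \tag{3.2}$$

**Proof.** The isometry $f$ is skew-symmetric, hence monotone. On $B$ we have $1/5\le\|g(z)\|\le1$. Each coordinate of $g$ is weakly continuous, so $g$ is weakly continuous on $B$. Thus $E(x)$ is a weakly continuous translate of a fixed weakly compact convex set, and $E$ has the stated properties.

Suppose that (3.2) holds. Then $\|y-g(z)\|\le\varepsilon$. Minimizing over $x'$ in the second condition gives

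$$\langle z,g(z)\rangle\ge\|y\|-\varepsilon\ge\|g(z)\|-2\varepsilon.$$

The unit vector $v=g(z)/\|g(z)\|$ therefore satisfies $\langle z,v\rangle\ge1-10\varepsilon=0.995$. Hence $\|z\|\ge0.995$ and $\|z-v\|\le0.1$.

Now $v=ae_0+4aQ(z)$ with $a=(1+16\|z\|^4)^{-1/2}<0.26$. Since $a\sqrt2+0.1<1/2$, Lemma 4 gives $\|z\|\le1/2$, a contradiction. □
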